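# Learned or inherited: an exact theory of transfer in infinitely wide ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained network is useful only if it beats the same architecture trained from scratch. For ReLU networks that learn features, this baseline has lacked an exact theory. We supply one for the global minimizer of the square loss with weight decay, at unbounded width. The labels come from a teacher with $m$ orthogonal neurons in dimension $d$, and there are $n=\gamma md$ noisy samples. As $d$ and then $m$ grow, the prediction error becomes Gaussian, with a variance given by an explicit convex variational problem. The learning curve has no double descent peak. For weak weight decay and noise variance $\sigma^2$, nonlinear features begin to be learned exactly at $\gamma=\pi/2-1+2\pi\sigma^2$. These results give the transfer phase diagram. If the source task lacks a fraction $\mu$ of the target neurons, linear transfer is negative at every $\gamma$ when $\mu>(\pi-2)/(2\pi-2)$. Below that value it changes sign at $\gamma\asymp(1+\sigma^2/\mu)\log(1/\mu)$.

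## 1 Introduction

Transfer learning replaces features that would have to be learned from scarce data with features learned elsewhere. To judge this trade, one must know both the error left by the inherited features and the error of learning new ones. Tahir, Ganguli and Rotskoff (2025) computed both for deep linear networks. For two-layer ReLU networks they identified the first with a projection error. They reported knowing no theory for the second, and used a fitted power law in its place.

We compute the missing learning curve for networks trained to optimality with weight decay. We work where the sample size is proportional to the number of teacher parameters. At this scale the network uses comparable amounts of weight to learn the teacher and to fit noise, and the same neurons do both. Our solution rests on a property of the ReLU kernel: the spherical spin glass that it defines has full replica symmetry breaking, so its ground state energies are elementary integrals.

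**Related Work**

**Transfer in tractable models.** Gerace et al. (2022) study frozen features by the replica method. Anguita et al. (2026) solve fine-tuning in diagonal linear networks. Boursier and Flammarion (2026) prove that fine-tuning can learn one new ReLU neuron. None of these determines the error of a ReLU network trained from scratch.

**Learning curves with feature learning.** For norm-regularized ReLU networks there are risk upper bounds (Bach, 2017) and sufficient conditions for exact recovery (Akiyama and Suzuki, 2021; Wang et al., 2022). The closest exact result is that of Erba et al. (2025) for quadratic activations, where training reduces to matrix sensing. Barbier et al. (2025) treat general activations for Bayesian learning by the replica method. Montanari and Urbani (2025) use our order of limits for teachers with few directions. They replace the network by a Gaussian process and apply dynamical mean field theory. Here a replacement of this kind is proved, for the minimizer.

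**Methods.** We use Gordon's inequality in the form of Thrampoulidis et al. (2015), and spin glass results of Chen and Sen (2017), Jagannath and Tobasco (2017) and Subag (2021). Replacing a point of the ball by many orthogonal points on its band is Subag's idea. Our tree coordinates extend the tridiagonalization of Trotter (1984) to tensors and resemble the diagrams of Jones and Pesenti (2024). The universality step follows Montanari and Saeed (2022), with Stein kernels as in Chatterjee (2009). Their approach needs approximately Gaussian predictors, which a general wide network is not. We remove this restriction by a symmetry argument and a leave-one-out argument.

**Our contributions**

- We determine the limiting test error, training error and weight norm of the infinitely wide ReLU network (Theorem 3.2).
- We locate the onset of feature learning exactly and find the subsequent decay up to absolute constants (Theorem 3.3).
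- We obtain the transferability of linear transfer and of an additive form of fine-tuning (Theorem 3.4 and Corollary 3.5).

## 2 General theoretical setting

**Assumption 2.1.** The samples are independent, with $x_i\sim\mathcal N(0,I_d)$ and $y_i=f^*(x_i)+\epsilon_i$. The noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$, and $\sigma>0$.

**Assumption 2.2.** The teacher is
$$f^*(x)=m^{-1/2}\sum_{j=1}^m a_j(e_j\cdot x)_+$$
with orthonormal $e_j$. The sequence $(a_j)$ is fixed, nonzero and periodic, and $m$ is a multiple of its period. Within a period, each value occurs as often as its negative. We write $\overline{a^2}$ for the mean of $a_j^2$.

The student is $f(x)=b_0+m^{-1/2}\int(w\cdot x)_+\,d\nu(w)$, where $\nu$ is a signed measure on the unit sphere. For fixed $\lambda>0$, the scratch trained model $\hat f$ is any measurably chosen minimizer of
$$\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\frac\lambda m\|\nu\|_{\rm TV}.\tag{1}$$
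By homogeneity, this is ordinary weight decay on both layers of a network of any width above $n$, with a free output bias (Bach, 2017).

Throughout, we first let $n,d\to\infty$ with $n/(md)\to\gamma\in(0,\infty)$, and then let $m\to\infty$. The generalization error is
$$\mathcal R=\lim_{K\to\infty}\lim\ \mathbb E\min\{(f(x)-f^*(x))^2,K\}.$$
The truncation discards only errors on test sets of vanishing probability. Following Tahir et al., the transferability of a method is $\mathcal T=\mathcal R_{\rm sc}-\mathcal R_{\rm tx}$, the scratch error minus the error after transfer.

We also use their ablation model. The target has $a_j=\pm1$. The source omits a periodic, sign-balanced set $\mathcal A$ of $\mu m$ neurons, with $0<\mu<1$, and multiplies the others by $1/(1-\mu)$. Its measure is denoted $\nu_{\rm s}$.

## 3 Wide ReLU networks: an exactly solvable limit

### 3.1 Pretraining keeps only the source neurons

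We model pretraining by the least-norm minimizer of the population loss. The following standard fact is proved in Appendix B.1.

**Lemma 3.1.** *The pretrained measure is $\nu_{\rm s}$.*

### 3.2 Scratch training solves a variational problem on trees

After its affine part is removed, the ReLU has kernel
$$\xi(t)=\frac{t\arcsin t+\sqrt{1-t^2}-1}{2\pi}=\sum_{k\ge2}\xi_kt^k .$$
Here $\xi_k=0$ for odd $k$ and $\xi_k\asymp k^{-5/2}$ for even $k$. Define
$$S(q)=\int_q^1\sqrt{\xi''(t)}\,dt=\frac1{\sqrt{2\pi}}\int_q^1(1-t^2)^{-1/4}dt,\qquad S_0=S(0)\approx0.478 .$$

Let $\mathbb T_m$ be the smallest set that contains the *leaves* $1,\dots,m$ and every nonempty finite multiset $\tau$ of its own elements. Thus $\tau$ is a rooted tree, and its members are its children. Write $|\tau|$ for the number of children and $\tau!$ for the product of the factorials of their multiplicities. For finitely supported $z\in\mathbb R^{\mathbb T_m}$ with Euclidean norm $|z|\le1$, set $\varphi(z)_j=0$ on leaves and
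$$\varphi(z)_\tau=\sqrt{\xi_{|\tau|+1}\,(|\tau|+1)!/\tau!}\ \prod_{t\in\tau}z_t,\qquad h(z)=z\cdot\varphi(z).$$
The multinomial theorem gives $\varphi(z)\cdot\varphi(z')=\xi'(z\cdot z')$.

A *configuration* consists of an admissible $m$ and a finite list of pairs $(c_l,z_l)$, with $c_l\in\mathbb R$ and $z_l$ as above. Its error $\rho$, norm $N$ and energy $\omega$ are
$$\rho^2=\xi(1)\overline{a^2}-\frac2m\sum_{l}\sum_{j\le m}c_la_j\xi(z_{l,j})+\frac1m\sum_{l,l'}c_lc_{l'}\xi(z_l\cdot z_{l'}),$$
$$N=\frac1m\sum_l|c_l|,\qquad \omega=\frac1m\sum_l\Big(c_lh(z_l)+|c_l|S(|z_l|^2)\Big).$$
Let $\mathcal C\subset\mathbb R^3$ be the closure of the triples obtained from configurations by possibly increasing $\rho$ and $N$ and decreasing $\omega$. This set does not depend on $d,n,\sigma$ or $\lambda$.

**Theorem 3.2.** *The set $\mathcal C$ is convex, and*
$$F(\rho,N,\omega)=\frac12\Big(\sqrt{\sigma^2+\rho^2}-\frac{\omega}{\sqrt\gamma}\Big)_+^2+\lambda N$$
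*has a unique minimizer $(\rho_*,N_*,\omega_*)$ on it, with value $F_*$. Under Assumptions 2.1 and 2.2, for every bounded continuous $\psi$,*
$$\mathbb E_x\,\psi\big(\hat f(x)-f^*(x)\big)\to\mathbb E\,\psi(\rho_*Z),\qquad Z\sim\mathcal N(0,1),$$
*in probability. In particular, $\mathcal R_{\rm sc}=R_*:=\rho_*^2$. The minimum of (1) tends to $F_*$, the norm $\|\hat\nu\|_{\rm TV}/m$ tends to $N_*$, and the mean squared training residual tends to $2(F_*-\lambda N_*)$.*

Appendix B.2 contains the proof. Each $z_l$ is the center of a cloud of student neurons. Its leaf coordinates are overlaps with the teacher, and its other coordinates are overlaps with directions singled out by the sample. The neurons of a cloud spend their remaining length in mutually orthogonal directions. This lets them fit residuals with efficiency $S(|z_l|^2)$ while their individual fluctuations average out at test time.

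#### 3.2.1 Feature learning begins at a sharp threshold

Let $R_0=\xi(1)\overline{a^2}$ be the error of the best affine predictor.

**Theorem 3.3.**

1. *For all $\gamma,\sigma,\lambda$ we have $R_*\le R_0$. Equality holds when $\gamma\le\gamma_c:=2\pi(\sigma^2+R_0)/\max_ja_j^2$.*
2. *Let $a_j=\pm1$, so that $\gamma_c=\pi/2-1+2\pi\sigma^2$. If $\gamma>\gamma_c$ and $\lambda\le S_0\sigma/\sqrt\gamma$, then $0<R_*<R_0$ and, with absolute constants $c,C>0$,*
$$c\,\gamma\le\Big(1+\frac{\sigma^2}{R_*}\Big)\log\frac1{R_*}\le C\,\gamma .\tag{2}$$

The proof is in Appendix B.3. Part 1 excludes a double descent peak however small $\lambda$ is. By (2), the error falls as $e^{-\Theta(\gamma)}$ until it reaches the noise level. After that, $R_*\asymp\sigma^2\log(1/R_*)/\gamma$. The logarithm comes from the kink of the ReLU, which lets a cloud spread over many angular scales.

### 3.3 Linear transfer

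Linear transfer refits the output weights and bias of the pretrained network by least squares. Put
$$\mu_c=\frac{\pi-2}{2\pi-2}\approx0.267 .$$

**Theorem 3.4.** *The transferability is*
$$\mathcal T_{\rm lt}=R_*(\gamma,\sigma,\lambda)-\frac{\pi-1}{2\pi}\mu .$$

1. *If $\mu>\mu_c$, then $\mathcal T_{\rm lt}<0$ for all $\gamma,\sigma,\lambda$.*
2. *If $\gamma\le\gamma_c$, then $\mathcal T_{\rm lt}=\frac{\pi-1}{2\pi}(\mu_c-\mu)$.*
3. *Let $\mu<\mu_c$ and $\lambda\le S_0\sigma/\sqrt\gamma$, and put $\gamma_\mu=(1+\sigma^2/\mu)\log(1/\mu)$. With absolute constants $c,C>0$, transfer is positive for $\gamma<c\gamma_\mu$ and negative for $\gamma>C\gamma_\mu$.*

See Appendix B.4 for the proof. In the linear model of Tahir et al., with angle $\theta$ between the tasks, the large-data boundary is $n/d=1+\sigma^2/\sin^2\theta$. Part 3 has the same form, with $\mu$ for $\sin^2\theta$ and an additional logarithm. Their anomalous positive transfer, in which unrelated features win because the baseline overfits, does not occur here.

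### 3.4 Fine-tuning

Suppose that the penalty in (1) is applied to $\nu-\nu_{\rm s}$. This amounts to adding a correction network trained with weight decay. Let $a'_j=a_j$ on $\mathcal A$ and $a'_j=-\mu a_j/(1-\mu)$ elsewhere.

**Corollary 3.5.** *We have $\mathcal T_{\rm ft}=R_*(a)-R_*(a')$. For small $\gamma$ this equals $\xi(1)(1-2\mu)/(1-\mu)$. At $\mu=1/2$ it vanishes for all $\gamma,\sigma,\lambda$.*

Thus for $\mu_c<\mu<1/2$ and small $\gamma$, the same pretrained model hurts under linear transfer and helps under fine-tuning.

## 4 Conclusion

We have computed the learning curve of an infinitely wide ReLU network that learns many features, and with it the boundary between positive and negative transfer. The result has several limits. It describes global minimizers with weight decay, so it does not explain the exponent that Tahir et al. measured under unregularized gradient descent. It requires positive noise, orthogonal teacher neurons and the stated order of limits. It controls the law of the prediction error, but gives no upper bound on its untruncated second moment. Above $\gamma_c$, the formula is variational rather than closed form.

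## A Notation and cited results

Take the $e_j$ to be coordinate vectors. Put $\nu^*=\sum_ja_j\delta_{e_j}$ and $\phi(t)=|t|/2-1/\sqrt{2\pi}$, so that $\mathbb E\,\phi(w\cdot x)\phi(w'\cdot x)=\xi(w\cdot w')$. Write $\|\cdot\|$ for the population $L_2$ norm and $\|\cdot\|_n$ for the empirical one. Define
$$g_\nu(x)=m^{-1/2}\!\int\phi(w\cdot x)\,d(\nu-\nu^*),\quad \rho(\nu)=\|g_\nu\|,\quad N(\nu)=\frac{\|\nu\|_{\rm TV}}m,\quad A(\nu)=\int ww^Td|\nu| .$$
The error of a network is $u+g_\nu$, where $u$ is affine and orthogonal to $g_\nu$.

Let $\Sigma(\rho)=\sqrt{\sigma^2+\rho^2}$, $\rho_0=\sqrt{R_0}$ and $B=(\sigma^2+\overline{a^2})/\lambda$. For $M\succeq0$, the set
$$\mathcal K(M)=\{\nu:N(\nu)\le B,\ A(\nu)\preceq M\}$$
is convex and weakly compact.

The notation $o(1)$ refers to the iterated limit. "With high probability" (whp) refers to $d\to\infty$. The symbol $\Lambda$ stands for a power of $\log m$ that may change between occurrences. In Appendix B.2, constants may depend on $a,\gamma,\sigma,\lambda$.

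We use Gaussian concentration, the inequalities of Sudakov–Fernique, Dudley and Chevet, and the following results.

**(G)** (Thrampoulidis et al., Theorem 3.) Let $G,\zeta,W$ have independent standard Gaussian entries. For compact domains and continuous $\psi$, put
$$\Phi=\min_g\max_r\,[r^TGg+\psi(g,r)],\qquad \Phi'=\min_g\max_r\,[\,|g|\,\zeta\cdot r-|r|\,W\cdot g+\psi(g,r)] .$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. If the domains are convex and $\psi$ is convex–concave, also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.

For the next two results, let $P$ be a polynomial with nonnegative coefficients and $P(0)=P'(0)=0$. Let $Y$ be a centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $P(w\cdot w')/d$.

**(P)** (Jagannath and Tobasco, equation (1.2.3); Chen and Sen.) For $b\ge0$,
$$\max_w\,[Y(w)+\sqrt b\,w_1]\to\min_\chi\frac12\Big[b\chi(0)+\int_0^1(P''\chi+1/\chi)\Big],$$
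where $\chi$ is continuous, nonnegative, nonincreasing and concave.

**(S)** (Subag, Lemma 3, Theorem 4 and Remark 6.) Fix $p$ and $\eta>0$. Whp, every subspace of codimension $p$ contains a unit vector with $Y\ge\int_0^1\sqrt{P''}-\eta$. Indeed, the admissible steps of Subag's algorithm contain, up to sign, a subspace of dimension proportional to $d$. Every step can therefore be taken inside the given subspace.

**(R)** (Rudelson, applied in the span of the vectors.) For $k\ge2$ independent, identically distributed vectors with $|w_l|\le1$,
$$\mathbb E\Big\|\sum_l w_lw_l^T\Big\|_{\rm op}\le2k\|\mathbb Ew_1w_1^T\|_{\rm op}+C\log k .$$

**(V)** Level sets of an affine function plus $k$ piecewise linear neurons, each with boundedly many pieces, have VC dimension $O(kd\log(2k))$ (Bartlett et al.). For a class of VC dimension at most $V$, with $V\ge d$, the Vapnik–Chervonenkis inequalities give, whp and uniformly over the class,
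$$|\mathbb P_n-\mathbb P|\le C\sqrt{V/n},\qquad \mathbb P\le2\mathbb P_n+C(V/n)\log(2+n/V).$$

## B Proofs

### B.1 Proof of Lemma 3.1

Suppose that $(b_0,\nu)$ represents the source function. Evaluating at $0$ gives $b_0=0$. The cosine transform is injective on even measures, so $\nu$ and $\nu_{\rm s}$ have the same even part. Hence $\nu(\{e_j\})+\nu(\{-e_j\})=\nu_{\rm s}(\{e_j\})$ and $\|\nu\|_{\rm TV}\ge\|\nu_{\rm s}\|_{\rm TV}$. Equality forces $\nu$ to be supported on the points $\pm e_j$. Matching the linear parts then gives $\nu(\{-e_j\})=0$. ∎

### B.2 Proof of Theorem 3.2

Parts 1–4 solve a Gaussian version of the problem. Part 5 transfers the solution to real networks with small $A(\nu)$. Parts 6 and 7 remove that restriction.

**Part 1: The limit problem has a unique minimizer.**

For a multi-index $\alpha$, let $\kappa_\alpha^2=\xi_{|\alpha|}|\alpha|!/\alpha!$. Then
$$\rho^2=\frac1m\sum_\alpha\kappa_\alpha^2\Big(\sum_lc_lz_l^\alpha-\sum_ja_je_j^\alpha\Big)^2,\tag{3}$$
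so $\rho$ is a Hilbert space distance.

Copying a configuration onto disjoint blocks of leaves preserves its triple. Any two configurations can thus be given the same $m$. Concatenating their lists with convex weights shows that $\mathcal C$ is convex.

The empty list gives $(\rho_0,0,0)\in\mathcal C$. Appending an atom at $z=0$ adds $(0,t,S_0t)$ for any $t\ge0$; we call this *adding bulk*. Since $|h|\le1/2$ and $S\le1/2$, we have $\omega\le N$ on $\mathcal C$. Hence $F$ has compact sublevel sets and attains its minimum.

At any minimizer, $\beta:=\Sigma(\rho)-\omega/\sqrt\gamma$ is positive. Otherwise $N>0$, and mixing in the empty list with weight $t$ changes $F$ by at most $O(t^2)-t\lambda N$. Strict convexity of $\Sigma$ and of the square now gives uniqueness. Also $N_*<B$.

From here on, $\beta$ denotes the value at the minimizer. Let
$$D(\rho)=\Sigma(\rho)-\Sigma(\rho_*)-\Sigma'(\rho_*)(\rho-\rho_*).$$
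This function is convex and Lipschitz, and it vanishes only at $\rho_*$. First-order optimality gives
$$\beta\big(\Sigma(\rho)-\omega/\sqrt\gamma\big)-\beta^2/2+\lambda N\ge F_*+\beta D(\rho)\quad\text{on }\mathcal C.\tag{4}$$

**Part 2: Ground states of the ReLU spin glass.**

**Lemma B.1.** *Fix $q\in[0,1)$. On the sphere $|v|^2=1-q$ in dimension $d-O(1)$, let $Y_b$ be a centered Gaussian process with covariance*
$$d^{-1}\big[\xi(q+v\cdot v')-\xi(q)+(b-\xi'(q))\,v\cdot v'\big].$$
*For fixed $p$ and $\eta>0$, the following hold whp.*

1. *We have $\max|Y_0|\le S(q)+\eta$. Every subspace of codimension $p$ contains a point with $Y_0\ge S(q)-\eta$, and likewise for $-Y_0$.*
2. *We have $\max|Y_{\xi'(q)}|\le S_0-\sqrt{2\pi}\,\xi(\sqrt q)+\eta$.*

*Proof.* The process $Y_b$ is $Y_0$ plus an independent linear field. Truncating $\xi$ at degree $k$ changes $Y_0$ uniformly by at most $(\sum_{j>k}j\xi_j)^{1/2}+o(1)$, by Sudakov–Fernique. We may therefore apply (P) and (S) and let $k\to\infty$. After rescaling, (S) gives the lower bound, and (P) gives
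$$\max|Y_b|\le\frac12\Big[b\chi(q)+\int_q^1(\xi''\chi+1/\chi)\Big]+\eta$$
for any fixed admissible $\chi$ on $[q,1]$. The function $\chi_0=(\xi'')^{-1/2}=\sqrt{2\pi}(1-t^2)^{1/4}$ is concave and decreasing. Choosing it proves part 1.

For part 2, let
$$Q(r)=r-\xi'(r)/\xi''(r)=r-\sqrt{1-r^2}\arcsin r .$$
We have $Q'(r)=r\arcsin r/\sqrt{1-r^2}$ and $Q(1)=1$. So $Q$ has nonnegative Taylor coefficients starting at $r^3$, and $Q(r)\le r^2$.

Choose $r$ with $Q(r)=q$, and take $\chi=\min\{\chi_0,\chi_0(r)\}$. The bound becomes $\bar S(q)=\xi'(r)\chi_0(r)+S(r)$, with $\bar S(0)=S_0$. Differentiation gives
$$-\bar S'(q)=\tfrac12\sqrt{\xi''(r)}\ge\frac{(1-q)^{-1/4}}{2\sqrt{2\pi}}\ge\frac{\arcsin\sqrt q}{2\sqrt{2\pi q}}=\sqrt{2\pi}\,\frac d{dq}\xi(\sqrt q).$$
The second inequality is $\theta^2\le\sin\theta\tan\theta$. Integrating proves part 2. ∎

**Part 3: The spin glass reduces to trees.**

Let $H(w)=d^{-1/2}\sum_\alpha\kappa_\alpha J_\alpha w^\alpha$, with independent standard Gaussians $J_\alpha$. Its covariance is $\xi(w\cdot w')/d$. Put $\omega(\nu)=m^{-1}\int H\,d(\nu-\nu^*)$.

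**Lemma B.2.** *Fix $m$ and $\eta>0$.*

1. *Whp, every $\nu$ with $N(\nu)\le B$ satisfies $(\rho(\nu),N(\nu),\omega(\nu)-\eta)\in\mathcal C$.*
2. *Fix a configuration on $m$ leaves with triple $(\rho,N,\omega)$. Whp, some $\nu$ satisfies*
$$\rho(\nu)\le\rho+\eta,\quad N(\nu)\le N,\quad\omega(\nu)\ge\omega-\eta,\quad\|A(\nu)\|_{\rm op}\le2\Big\|\sum_l|c_l|z_lz_l^T\Big\|_{\rm op}+1 .$$

*Proof.* Number the elements of $\mathbb T_m$ by the positive integers, with leaves first and children before parents. Each $k>m$ then corresponds to a multiset $\tau_k$ of $\{1,\dots,k-1\}$. Every nonempty finite multiset of positive integers occurs exactly once.

Call $(J_{\tau_k+i})_{k\le i\le d}$ block $k$, where $\tau_k+i$ is $\tau_k$ with $i$ adjoined. The blocks are disjoint, because $i$ is the largest member of $\tau_k+i$.

For $k=m+1,\dots,K$ in turn, rotate coordinates $k,\dots,d$ so that block $k$ becomes $(s_k,0,\dots,0)$ with $s_k\ge0$. This rotation acts orthogonally on the coefficients of each degree. It maps each block up to $k$ into itself and fixes the values in the earlier blocks. It depends only on block $k$. By induction, $s_k/\sqrt d\to1$, and all coefficients outside the processed blocks remain independent standard Gaussians.

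In the new frame, write a unit vector as $w=(z,v)$ with $z\in\mathbb R^K$. Split $H$ into terms of degree zero, one and at least two in $v$:
$$H(w)=H_0(z)+H_1(z)\cdot v+H_2(z,v).$$
The following hold uniformly in $z$, in probability.

- $H_0(z)\to h(z)$. The blocks contribute $\sum_{m<k\le K}(s_k/\sqrt d)z_k\varphi(z)_k$. The rest is $d^{-1/2}$ times a continuous Gaussian process whose law does not depend on $d$.
- $|H_1(z)|\to|\varphi(z)_{>K}|$. The coordinates of $\sqrt d\,H_1$ are independent copies of a Gaussian process with variance $|\varphi(z)_{>K}|^2$. This process is continuous because $\xi'$ is Hölder, so the uniform law of large numbers applies.
- $\max_v|H_2(z,v)|\le S(|z|^2)+o(1)$. For fixed $z$, $H_2$ is the process $Y_0$ of Lemma B.1. Its increments on the sphere have variance at most $|w-w'|^2/(4d)$. Dudley's bound therefore extends the estimate from a finite net of values of $(z,|v|)$.

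Consequently,
$$|H(w)-h(w_{\le K})|\le|\varphi(w_{\le K})_{>K}|+S(|w_{\le K}|^2)+o(1).\tag{5}$$
Later rotations do not change $w_{\le K}$. So (5) holds simultaneously for any finite set of values of $K$.

To prove part 1, fix $L$ and choose $p$ with $\sum_{j>p}j\xi_j\le1/L$. Choose $m\le K_1<\dots<K_L$ so that every multiset of fewer than $p$ elements of $[K_l]$ has number at most $K_{l+1}$. Now
$$|\varphi(w_{\le K})_{>K}|^2=\sum_{k>K,\ \tau_k\subset[K]}\varphi(w)_k^2 .$$
An index with $|\tau_k|<p$ occurs in this sum for at most one $K_l$. The other indices contribute at most $1/L$ to each sum. Since $|\varphi(w)|^2=1/4$, the average of the $L$ sums is at most $2/L$.

Thus each $\nu$ has some $K=K_l$ with
$$\int|\varphi(w_{\le K})_{>K}|\,d|\nu|\le\|\nu\|_{\rm TV}\sqrt{2/L}.$$
For finitely supported $\nu$, replace each atom $w$ by $w_{\le K}$. The resulting configuration has the same $N$, and no larger $\rho$ by (3). By (5), its energy is at least $\omega(\nu)-B\sqrt{2/L}-o(1)$. General $\nu$ follow by approximation. Taking $L$ large proves part 1.

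For part 2, take $K$ so large that it covers the supports of the $z_l$ and makes every $|\varphi(z_l)_{>K}|$ small. Lemma B.1 gives vectors $v_{l,i}$, for $i\le p$, that are all mutually orthogonal and for which $\operatorname{sign}(c_l)H_2(z_l,v_{l,i})$ is arbitrarily close to $S(|z_l|^2)$. Put mass $c_l/p$ at each $(z_l,v_{l,i})$.

Off the diagonal, the inner products of these points are $z_l\cdot z_{l'}$. Hence $\rho(\nu)^2=\rho^2+O(1/p)$. Also
$$A(\nu)\preceq2\sum_l|c_l|z_lz_l^T+(2/p)\max_l|c_l|\,I .$$
Take $p$ large. ∎

The points just constructed have the same leaf coordinates as $z_l$. With the leaf coordinates fixed, $H$ has the law of $Y_{\xi'(q)}$ plus a vanishing constant, where $q=\sum_{j\le m}z_j^2$. Part 2 of Lemma B.1 therefore gives the deterministic inequality
$$|h(z)|+S(|z|^2)\le S_0-\sqrt{2\pi}\,\xi(\sqrt q)\le S_0-\sqrt{2\pi}\sum_{j\le m}\xi(z_j).\tag{6}$$
The case $q=1$ follows by continuity.

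**Part 4: The problem with Gaussian features.**

For small $\eta>0$, define the convex Lipschitz loss
$$\ell_\eta(v)=\max_{\eta\le|r|\le1/\eta}(rv-r^2/2)\le\tfrac12v^2-\tfrac12(\eta-|v|)_+^2 .$$
With residuals $v_i(\nu)=\epsilon_i-g_\nu(x_i)$, put
$$\mathcal L_0=\tfrac12\|v\|_n^2+\lambda N,\qquad \mathcal L_\eta=\frac1n\sum_i\ell_\eta(v_i)+\lambda N-\beta\min\{D(\rho),1\}.$$
For $\eta\ge0$, let $V_\eta(\Delta)=\mathbb E\min_{\mathcal K(\Delta I)}\mathcal L_\eta$.

Define $V^G_\eta$ in the same way, replacing $g_\nu(x_i)$ by independent centered Gaussian processes $G_i(\nu)$ with covariance $\langle g_\nu,g_{\nu'}\rangle$. All these minima are bounded below, and are bounded above by their values at $\nu=0$. They are therefore uniformly integrable.

**Lemma B.3.** *If $\Delta\to\infty$ with $m$, then*
$$V_0^G(\Delta)\le F_*+o(1),\qquad V^G_\eta(\Delta)\ge F_*-C\eta^3-o(1),$$
*with $C$ independent of $\eta$.*

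*Proof.* We apply (G) to measures on finite subsets of the sphere and let those subsets become dense. Sample continuity justifies this passage.

For the lower bound, the auxiliary objective is
$$\max_{\eta\le|r_i|\le1/\eta}\Big[\langle r,\epsilon+\rho\zeta\rangle_n-\|r\|_n\sqrt{md/n}\;\omega(\nu)-\tfrac12\|r\|_n^2\Big]+\lambda N-\beta\min\{D(\rho),1\}.$$
Let $r(Z)$ be $\beta Z$ with its modulus clipped to $[\eta,1/\eta]$. For small $\eta$,
$$\beta\le\mathbb E[Zr(Z)]\le(\mathbb E\,r(Z)^2)^{1/2}\le\beta+C\eta^3 .$$
Choose $r_i=r((\epsilon_i+\rho\zeta_i)/\Sigma(\rho))$. At fixed $m$, $\rho$ ranges over a bounded set, so the law of large numbers is uniform in $\rho$. Part 1 of Lemma B.2 and (4) bound the objective below by $F_*-C\eta^3-o(1)$.

For the upper bound, fix a nearly optimal configuration on $m_1$ leaves and copy it $\lfloor m/m_1\rfloor$ times. Its triple changes by $o(1)$, and $\|\sum|c_l|z_lz_l^T\|_{\rm op}$ does not change. Call the new triple $(\rho,N,\omega)$.

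Apply the convex part of (G) to $\min_\nu\max_{\|r\|_n\le1}\langle r,\epsilon-G(\nu)\rangle_n$ over $\mathcal K(\Delta I)\cap\{N(\nu)\le N\}$. By part 2 of Lemma B.2, the auxiliary value is at most $(\Sigma(\rho)-\omega/\sqrt\gamma)_++o(1)$. This gives the claim. ∎

**Part 5: Universality under a spectral constraint.**

**Lemma B.4.** *If $\Delta\to\infty$ and $\Delta\le\Lambda$, then the bounds of Lemma B.3 also hold for $V_0$ and $V_\eta$.*

*Proof.* It suffices to show that
$$V_\eta(C\Delta)\le V^G_\eta(\Delta)+o(1)\quad\text{and}\quad V^G_\eta(C\Delta)\le V_\eta(\Delta)+o(1).$$
By mollifying and adding a constant, we may assume that the loss $\ell$ is smooth and nonnegative, with bounded second derivative. At a minimizer, changes of $o(1)$ in $N$, in $\rho$ and in the residual vector (in $\|\cdot\|_n$) change the objective by $o(1)$.

*Discretization.* Let $k=\lceil m\log m\rceil$. Let $\Theta$ consist of the measures in $\mathcal K(C\Delta I)$ that are sums of at most $k$ atoms of mass $\pm Bm/k$ on an $m^{-2}$-net of the sphere. Then $\log|\Theta|\le\Lambda n$.

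In both models, whp every neuron has empirical norm $O(1)$, and moving it to the net changes it by $O(m^{-2})$ in that norm. For real features this follows from the operator norm of the data matrix. For Gaussian features it follows from Chevet's and Dudley's inequalities.

Given $\nu\in\mathcal K(\Delta I)$, move its mass to the net and apply Maurey's sampling argument. That is, draw $k$ independent atoms, possibly empty, whose sum has the moved measure as its mean. The expected squared change in $g_\nu$ is $O(m/k)$ in both norms. The expected absolute change in $N$ is $O(k^{-1/2})$. By (R), the expected value of $\|A\|_{\rm op}$ is $O(\Delta)$.

Markov's inequality gives one draw that meets all four bounds. So in both models,
$$\min_\Theta\mathcal L_\eta\le\min_{\mathcal K(\Delta I)}\mathcal L_\eta+o(1).$$
It remains to compare the two minima over $\Theta$.

*Smoothing.* Mollify $\phi$ symmetrically at scale $s=m^{-2/5}$ and recenter it. The result satisfies
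$$|\tilde\phi'|\le1,\qquad|\tilde\phi''|\le C/s,\qquad|\phi-\tilde\phi|(t)\le s\mathbf 1_{|t|\le s}+Cs^2 .$$
By (V), whp $\mathbb P_n(|w\cdot x|\le s)\le Cs$ for all $w$. So the corresponding $\tilde g_\nu$ is within $C\sqrt m\,s^{3/2}=Cm^{-1/10}$ of $g_\nu$ in both norms. The spectral constraint and Cauchy–Schwarz give
$$|\nabla\tilde g_\nu|\le\Lambda,\qquad\|\nabla^2\tilde g_\nu\|_{\rm op}\le\Lambda m^{-1/10}.$$

Define the Stein kernel
$$T_{\nu\nu'}(x)=\int_0^1\nabla\tilde g_{\nu'}(x)\cdot\mathbb E_{x'}\nabla\tilde g_\nu\big(tx+\sqrt{1-t^2}\,x'\big)\,dt .$$
It satisfies $\mathbb E[\tilde g_\nu\Psi(\tilde g)]=\sum_{\nu'}\mathbb E[T_{\nu\nu'}\partial_{\nu'}\Psi(\tilde g)]$. It is $\Lambda m^{-1/10}$-Lipschitz and has mean $\langle\tilde g_\nu,\tilde g_{\nu'}\rangle$. Hence $\Xi_{\nu\nu'}=T_{\nu\nu'}-\langle g_\nu,g_{\nu'}\rangle$ obeys
$$\mathbb E\exp\big(m^{1/10}|\Xi_{\nu\nu'}|/\Lambda\big)\le2.\tag{7}$$
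This holds for all $\nu,\nu'\in\mathcal K(C\Delta I)$.

*Interpolation.* Use the residuals $v_i=\epsilon_i-\sqrt t\,\tilde g_\nu(x_i)-\sqrt{1-t}\,G_i(\nu)$, and put
$$\Phi(t)=-\frac1{\theta n}\mathbb E\log\sum_{\nu\in\Theta}e^{-\theta n\mathcal L_\eta(\nu)}.$$
For a suitable $\theta\le\Lambda$, this is within $o(1)$ of the expected minimum. Let $\langle\cdot\rangle$ denote the Gibbs average over two independent replicas $\nu,\nu'$. Integration by parts gives
$$\Phi'(t)=\frac1{2n}\sum_i\mathbb E\Big\langle\big(\ell''-\theta\ell'^2\big)(v_i(\nu))\,\Xi_{\nu\nu}(x_i)+\theta\,\ell'(v_i(\nu))\,\ell'(v_i(\nu'))\,\Xi_{\nu\nu'}(x_i)\Big\rangle .$$

Let $\langle\cdot\rangle_i$ be the Gibbs average without sample $i$, which is independent of that sample. By Jensen's inequality, the density of $\langle\cdot\rangle$ with respect to it is at most $e^{I}$, where $I=2\theta\langle\ell(v_i)\rangle_i$. For $Y\ge0$, splitting at $Y=2I$ gives
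$$\langle Y^p\rangle\le(2I)^p+C_p\langle e^Y\rangle_i .$$
Each $v_i(\nu)$ is $\Lambda$-sub-Gaussian, so every fixed moment of $I$ is at most $\Lambda$. Apply the last display to $Y=|v_i|/\Lambda$ and, using (7), to $Y=m^{1/10}|\Xi|/\Lambda$. Cauchy–Schwarz then gives $|\Phi'(t)|\le\Lambda m^{-1/10}$. ∎

**Part 6: Removing the spectral constraint does not lower the optimum.**

**Lemma B.5.** *The minimum $\hat V$ of (1) is at least $F_*-o(1)$ in probability.*

*Proof.* Write the error of a minimizer as $g=u+g_\nu$. Comparison with the zero network gives, whp, $N(\nu)\le B$ and $\|g\|_n\le C$.

*A rough population bound.* We first show that every such $g$ has $\|g\|\le\Lambda$, by the margin argument of Schapire et al. Since $\|g_\nu\|_n\le C\sqrt m$, also $\|u\|\le C\sqrt m$.

Replace $|t|$ by $\min\{|t|,\log m\}$ in every neuron, and call the result $\bar g$. Writing $X$ for the data matrix, Sudakov–Fernique applied to $\sup_{w,r}[r^TXw-\|r\|_1\log m]$ gives
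$$\sup_w\|(|w\cdot x|-\log m)_+\|_n\le Cm^{-1/2}\quad\text{whp}.$$
So $\bar g-g$ is $O(1)$ in both norms. The function $\bar g$ is $C\sqrt m$-sub-Gaussian, so values above $\sqrt m\log m$ contribute $O(1)$ to $\|\bar g\|^2$.

Fix a dyadic $T\in[1,\sqrt m\log m]$. Keep the affine part of $\bar g$ and sample $k=\lceil Cm\log^3m/T^2\rceil$ of its neurons. By Hoeffding's inequality, at each $x$ the sampled function is within $T$ of $\bar g(x)$, except with probability $m^{-2}$. Apply (V) to the set where its modulus exceeds $2T$, and average over the sampling. This gives
$$\mathbb P(|\bar g|>3T)\le2\,\mathbb P_n(|\bar g|>T)+\Lambda/T^2 .$$
Multiplying by $T^2$ and summing over $T$ yields $\|g\|\le\Lambda_0$, for a fixed power $\Lambda_0$ of $\log m$. By orthogonality, $\|u\|\le\Lambda_0$ and $\rho(\nu)\le\Lambda_0$.

*Symmetrization.* Fix $\eta>0$ and put $\Delta=\Lambda_0^2\log^2m$. For deterministic $M\succeq0$ with $\operatorname{tr}M\le Bm$, and affine $u$ with $\|u\|\le\Lambda_0$, define
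$$U(M,u)=\min\Big\{\frac1n\sum_i\ell_\eta\big(\epsilon_i-u(x_i)-g_\nu(x_i)\big)+\lambda N(\nu):\ \nu\in\mathcal K(M+\Delta I),\ \rho(\nu)\le\Lambda_0\Big\}.$$
This is jointly convex in $(M,u)$.

Consider the group of pairs $(O,s)$ with the following properties. The map $O$ is a signed permutation of the first $m$ coordinates together with an orthogonal map of the others. The sign $s=\pm1$ satisfies $\sum_j a_j\phi((Ox)_j)=s\sum_j a_j\phi(x_j)$.

The function $\mathbb EU$ is invariant under $(M,u)\mapsto(OMO^T,s\,u\circ O^{-1})$. By Assumption 2.2, the group average of $u$ is zero. The average of $M$ is diagonal and constant on classes of at least $cm$ coordinates, so it is at most $CI$. Jensen's inequality and Lemma B.4 give
$$\mathbb EU(M,u)\ge V_\eta(2\Delta)\ge F_*-C\eta^3-o(1).\tag{8}$$

*Concentration.* Shift the loss to be nonnegative, and let $U^{(i)}$ be the minimum with term $i$ omitted. Then $n(U-U^{(i)})$ lies between zero and the loss of the leave-one-out minimizer at sample $i$. Given the other samples, that loss has second moment at most $C_\eta\Lambda_0^2$.

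The martingale increments of $nU$ are therefore $Y_i-\mathbb E_{i-1}Y_i$, where $Y_i=\mathbb E_i[n(U-U^{(i)})]\ge0$ and $\mathbb E_{i-1}Y_i^2\le C_\eta\Lambda_0^2$. As in Maurer (2003), the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\mathbb P(U\le\mathbb EU-t)\le\exp(-c_\eta nt^2/\Lambda_0^2).$$

*Union bound.* If $N(\nu)\le B$, then at most $2Bm/\Delta$ eigenvalues of $A(\nu)$ exceed $\Delta/2$. Hence $A(\nu)\preceq M+\Delta I$ for some $M$ in a $1$-net of the positive semidefinite matrices with that rank bound and trace at most $Bm$. Take also a $1/m$-net for $u$.

The logarithm of the total size of these nets is at most
$$C(md/\Delta)\log m=o(n/\Lambda_0^2).$$
So whp $U\ge\mathbb EU-o(1)$ at every net point. Since $\ell_\eta(v)\le v^2/2$, (8) gives $\hat V\ge F_*-C\eta^3-o(1)$. Let $\eta\to0$. ∎

**Part 7: Training residuals determine the test error.**

Let $\nu^\circ$ minimize $\mathcal L_0$ on $\mathcal K(\Delta I)$, with error $g^\circ$ and residuals $v^\circ$. Subtracting the two bounds of Lemma B.4 gives
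$$\mathbb E\Big[\frac1{2n}\sum_i(\eta-|v_i^\circ|)_+^2+\beta\min\{D(\rho(\nu^\circ)),1\}\Big]\le C\eta^3+o(1).$$
Optimal residual vectors are unique, hence exchangeable. It follows that
$$\rho(\nu^\circ)\to\rho_*\ \text{in probability},\qquad\mathbb P(|v_i^\circ|\le\eta/2)\le C\eta+o(1).\tag{9}$$

The function $f^*+g^\circ$ is a ReLU network with norm at most $N(\nu^\circ)+O(m^{-1/2})$. To see this, symmetrize $\nu^\circ$ under $w\mapsto-w$, adjust the bias, and add the teacher's linear part with two neurons. Lemmas B.4 and B.5 now give $\hat V\to F_*$.

Let $\hat v$ be the residuals of $\hat f$. Strong convexity in the residuals gives
$$\tfrac12\mathbb E\|\hat v-v^\circ\|_n^2\le V_0(\Delta)-\mathbb E\hat V+o(1)=o(1).$$
Together with (9), this shows that
$$\mathbb P(\hat v_iv_i^\circ\le0)=o(1).\tag{10}$$

Now add one independent sample $(x,\epsilon)$ to both problems, keeping the factor $1/n$. Then (10) also applies to the enlarged problems. Let $\hat g=\hat f-f^*$ and $g^\circ$ still denote the errors of the $n$-sample solutions.

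If $\epsilon>\hat g(x)$, then the enlarged problem has $\hat v_{n+1}\ge0$. Otherwise some convex combination of the old and new minimizers would fit the new point exactly. Its $n$-sample objective would be no larger than that of the new minimizer, contradicting optimality. The same argument applies with the inequalities reversed, and to the constrained problem.

So whenever $\epsilon$ lies strictly between $\hat g(x)$ and $g^\circ(x)$, we have $\hat v_{n+1}v^\circ_{n+1}\le0$. By (10), this event has probability $o(1)$. The noise $\epsilon$ is independent of both values and has a fixed positive density, and $g^\circ(x)$ is tight by (9). Therefore $\hat g(x)-g^\circ(x)\to0$ in probability.

By (7), (9) and Stein's identity, the conditional law of $g^\circ(x)$ given the sample tends to $\mathcal N(0,\rho_*^2)$. This proves the statement about the prediction error.

Finally, $\hat V$ is concave in $\lambda$ with supergradient $N(\hat\nu)$. Its limit $F_*$ is differentiable with derivative $N_*$, because the minimizer is unique. Hence $N(\hat\nu)\to N_*$, and the training error follows by subtraction. ∎

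### B.3 Proof of Theorem 3.3

Since $\beta>0$, the minimizer has the following property.

**(M)** It minimizes $\sqrt\gamma\,\Sigma(\rho)-\omega$ among the points of $\mathcal C$ with $N=N_*$.

**Part 1: The plateau.**

Let $a_{\max}=\max|a_j|$. By (3) and Cauchy–Schwarz,
$$m^{-1}\sum_{l,j}c_la_j\xi(z_{l,j})\ge\rho_0(\rho_0-\rho).$$
Hence (6) gives, on $\mathcal C$,
$$\omega\le S_0N-\sqrt{2\pi}\,\rho_0(\rho_0-\rho)_+/a_{\max}.\tag{11}$$
Comparing with $(\rho_0,N_*,S_0N_*)$ in (M) yields
$$\sqrt\gamma\,\big(\Sigma(\rho_0)-\Sigma(\rho_*)\big)\ge\sqrt{2\pi}\,\rho_0(\rho_0-\rho_*)_+/a_{\max}.$$
Thus $\rho_*\le\rho_0$. If $\rho_*<\rho_0$, the left side is less than $\sqrt\gamma\,\rho_0(\rho_0-\rho_*)/\Sigma(\rho_0)$. This forces $\gamma>\gamma_c$.

**Part 2: The end of the plateau.**

Assume from now on the hypotheses of the second statement. Adding bulk cannot lower $F$, so
$$\beta\le\lambda\sqrt\gamma/S_0\le\sigma .$$
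Suppose that $\rho_*=\rho_0$. Then $N_*>0$, since otherwise $\beta\ge\Sigma(\rho_0)>\sigma$.

For each leaf $j$, consider the chain $j,\{j\},\{\{j\}\},\dots$. Let $z_j$ take the value $t\,a_j^k(1-k/L)$ at its $k$th element, for $0\le k\le L$, and let $c_j=a_jN_*$. On a chain, $\sqrt{2\pi}\,h$ is the sum of the products of consecutive coordinates. Also $\xi(t)=t^2/(4\pi)+O(t^4)$. As $t\to0$,
$$\rho^2=\rho_0^2-2N_*\xi(t)+O(t^4),\qquad\omega=S_0N_*-\sqrt{2\pi}\,(1+1/L)N_*\xi(t)+O(t^4).$$
Since $\sqrt\gamma>\sqrt{2\pi}\,\Sigma(\rho_0)$ and $\omega_*\le S_0N_*$, this contradicts (M) for large $L$ and small $t$. Hence $\rho_*<\rho_0$.

**Part 3: The set $\mathcal C$ near the teacher.**

Let $\Gamma(\rho)=\rho\sqrt{\log(1/\rho)}$. We prove three estimates, with absolute constants:
$$N\ge1-C\rho\quad\text{on }\mathcal C,\tag{12}$$
$$(r,1,c\Gamma(r))\in\mathcal C\quad\text{for small }r,\tag{13}$$
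$$\omega\le S_0(N-1)+C\Gamma(\rho)\quad\text{on }\mathcal C,\text{ for }\rho\le\rho_0.\tag{14}$$

For (12), keep only the monomials $z_j^2$ with $j\le m$ in (3). This gives
$$N\ge m^{-1}\sum_{j,l}a_jc_lz_{l,j}^2\ge1-\rho/\sqrt{\xi_2}.$$

For (13), put mass $a_j\delta2^{3i/4}$ at $(1-2^{-i})e_j$ for $1\le i\le L$, with $\delta\asymp2^{-3L/4}$ chosen so that $N=1$. At these points $h=0$ and $S\asymp2^{-3i/4}$. Hence $\omega\ge c\delta L$, while
$$\rho^2\le\delta^2\sum_k\xi_k\Big(\sum_i2^{3i/4}\min\{1,k2^{-i}\}\Big)^2\le C\delta^2\sum_kk^{-5/2}\min\{k,2^L\}^{3/2}\le C\delta^2L .$$
Choose the least $L$ for which the last bound is at most $r^2$.

For (14), take a large even constant $K$ and set
$$\psi(t)=S_0\big[1-(1-t^2)^{3/4}\big]^K\le t^{2K}.$$
Its Taylor coefficients satisfy $0\le\psi_k\le Ck^{-7/4}$. We claim that, for all $z$,
$$\Big|h(z)-\sum_{j\le m}z_j^{K-1}\,z\cdot\varphi(e_j)\Big|+S(|z|^2)+\sum_{j\le m}\psi(z_j)\le S_0.\tag{15}$$
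By symmetry, assume that $z_1=\max_{j\le m}|z_j|$, and let $s^2=1-z_1^2$.

First consider small $s$. The nonleaf part of $z$ has norm at most $s$, and
$$|\varphi(z)-\varphi(e_1)|^2\le2(\xi'(1)-\xi'(z_1))\le Cs .$$
Also $S(|z|^2)\le Cs^{3/2}$, and the other leaves contribute at most $2s^2$. So the left side of (15) is at most
$$S_0+Cs^{3/2}+s\min\{1,Ks^2\}-c\min\{1,Ks^{3/2}\},$$
with $c,C$ independent of $K$. This is at most $S_0$ when $s$ is below an absolute constant $s_0$ and $K\ge2C/c$.

If $s>s_0$, the two sums over $j$ contribute at most $2q(1-s_0^2)^{(K-3)/2}$, where $q=\sum_{j\le m}z_j^2$. Inequality (6) leaves a slack of $cq$, which covers this for large $K$. This proves (15).

Let $\psi_{\le L}$ be the truncation of $\psi$ at degree $L$, and put
$$\Psi(z)=\sum_{j\le m}\big[a_j\psi_{\le L}(z_j)-z_j^{K-1}\,z\cdot\varphi(e_j)\big].$$
By (15), $\omega+m^{-1}\sum_lc_l\Psi(z_l)\le S_0N$. The coefficients of $\Psi$ satisfy
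$$\sum_\alpha\Psi_\alpha^2/\kappa_\alpha^2\le Cm\Big(1+\sum_{k\le L}k^{-7/2}k^{5/2}\Big)\le Cm\log L .$$
By (3) and Cauchy–Schwarz,
$$m^{-1}\sum_lc_l\Psi(z_l)\ge\psi_{\le L}(1)-C\rho\sqrt{\log L}\ge S_0-CL^{-3/4}-C\rho\sqrt{\log L}.$$
For each $L$, the resulting bound on $\omega$ extends to $\mathcal C$. Taking $L=\lceil\rho^{-2}\rceil$, or $L\to\infty$ if $\rho=0$, proves (14).

**Part 4: The decay law.**

Let $r>0$ be small, with $r\ge\rho_*$. Start from (13). If $N_*\ge1$, add bulk. Otherwise mix with the empty list, whose weight is at most $C\rho_*$ by (12). Either way we obtain a point with
$$N=N_*,\qquad\rho\le Cr,\qquad\omega\ge S_0(N_*-1)_++c\Gamma(r).$$
By (M) and (14),
$$\sqrt\gamma\,\big(\Sigma(Cr)-\Sigma(\rho_*)\big)\ge c\Gamma(r)-C\Gamma(\rho_*).$$
Letting $r\to0$ rules out $\rho_*=0$. If $\rho_*$ is below a small absolute constant, take $r$ to be a large constant multiple of $\rho_*$. This gives
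$$C\sqrt\gamma\,\rho_*^2/\Sigma(\rho_*)\ge\Gamma(\rho_*),$$
which is the upper inequality in (2). For larger $\rho_*$, that inequality follows from $\gamma>\gamma_c\asymp1+\sigma^2$.

For the lower inequality, add bulk to the teacher to obtain $(0,1+t,S_0t)$, with $S_0t=\sqrt\gamma(\sigma-\beta)\ge0$. This point has the same first term of $F$ as the minimizer, so $N_*\le1+t$. By (14),
$$\sqrt\gamma\,(\Sigma(\rho_*)-\beta)=\omega_*\le\sqrt\gamma\,(\sigma-\beta)+C\Gamma(\rho_*).$$
Since $\Sigma(\rho_*)-\sigma\ge\rho_*^2/(2\Sigma(\rho_*))$, the lower inequality follows. ∎

### B.4 Proofs of Theorem 3.4 and Corollary 3.5

By Lemma 3.1, linear transfer is least squares on the features $(x_j)_+$, $j\notin\mathcal A$, and a constant. Their number stays fixed as $n\to\infty$, so the fit converges to the population projection. The error is then a normalized sum of the $\mu m$ independent, centered, omitted neurons. It has bounded fourth moment and variance
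$$\mu\operatorname{Var}(Z_+)=\mu(\pi-1)/(2\pi).$$
This proves the formula for $\mathcal T_{\rm lt}$.

Parts 1 and 2 follow from Theorem 3.3, since $R_0=\mu_c(\pi-1)/(2\pi)$. Part 3 follows from part 2 when $\gamma\le\gamma_c$, and from (2) otherwise. Here we use that $R\mapsto(1+\sigma^2/R)\log(1/R)$ is decreasing on $(0,1)$ and that $\gamma_c\le C\gamma_\mu$.

For the corollary, subtract the source function from the labels. Fine-tuning then becomes problem (1) for the teacher $a'$, which satisfies Assumption 2.2 and has $\overline{a'^2}=\mu/(1-\mu)$. Theorem 3.2 gives the formula for $\mathcal T_{\rm ft}$, and part 1 of Theorem 3.3 gives its value for small $\gamma$. At $\mu=1/2$, the sequence $a'$ is a permutation of $a$, so the two errors agree. ∎
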